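# Mode estimation by Hebbian attractor dynamics on expand-and-sparsify representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify representation maps a point of the sphere $\mathcal S^{d-1}$ to the $k$ most strongly driven of $m$ random neurons. We store the representations of $n$ i.i.d. samples in a recurrent $k$-winner-take-all network by Hebb's rule, and ask what the network remembers. Fix $d\ge3$ and a positive $C^2$ density with nondegenerate critical points, and take $m=n$ and $k=o(n)$.

If $k\gg n^{4/(d+3)}$, then with high probability every state that is stable against exchanging a fixed fraction of its active neurons is the representation of a mode, up to $o(k)$ neurons. If the fraction is small, every mode has such a state. If $k\asymp n^{4/(d+3)}$, the dynamics carry a cue in the basin of a mode to that mode at the minimax rate $n^{-1/(d+3)}$, with no logarithmic factor. Uniform retrieval has a threshold at $k\asymp n^{2/(d+1)}(\log n)^{(d-1)/(d+1)}$. Below it, provided $k\gg\log n$, every open set contains polynomially many fixed points. We also remove the logarithmic factor from the rate of the unimodal estimator of Sinha and Tosh.

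## 1 Introduction

In several brain areas, a sparse expansion feeds a recurrent network with plastic synapses. Since Marr (1971), this arrangement has been read as an associative memory. The expansion gives each stimulus a sparse pattern, Hebb's rule stores the pattern, and the recurrent dynamics recover it from a partial cue. Most rigorous theory for such memories assumes independent patterns. An animal, however, meets a continuum of stimuli, and similar stimuli receive overlapping patterns. What is stored in that case?

Expand-and-sparsify representations make this question precise. Sinha and Tosh (2026) showed that their firing counts give a minimax-optimal density estimator, and that modes can be estimated from it at the optimal rate up to logarithmic factors. Their aim was to learn which statistical tasks such circuits can perform. Their mode estimators, though, run outside the circuit. They keep the sample, maximize over it and, when there are several modes, compute components of nearest neighbor graphs.

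We show that the classical associative memory does mode estimation by itself, after one pass of Hebbian learning. Our main contributions are listed below for fixed $d\ge3$, $m=n$, $k=o(n)$ and a fixed positive $C^2$ density with nondegenerate critical points. The first three theorems also allow $m\neq n$.

- **Stable states are modes** (Theorem 7.1). Let $k\gg n^{4/(d+3)}$. Among all $\binom mk$ states, those that maximize the Hebbian energy in a Hamming ball of small fixed relative radius are the codes of the modes, up to $o(k)$ neurons. Every mode occurs, and no mixture of patterns does.
- **Retrieval attains the minimax rate** (Theorem 6.1). Let $k\asymp n^{4/(d+3)}$. A cue in the basin of a mode is carried to within $O_P(n^{-1/(d+3)})$ of that mode, even if a small constant fraction of its code is corrupted.
- **Retrieval has a sparsity threshold** (Theorem 6.2). Above a constant multiple of $k_*=n^{2/(d+1)}(\log n)^{(d-1)/(d+1)}$, all cues in a given compact part of a basin reach a given neighborhood of the mode. Below a smaller multiple, with $k\gg\log n$, every open set contains cues that are trapped near their starting points.
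- **The logarithm in the original rate is removable** (Theorem 6.3). Sinha and Tosh asked whether their logarithmic factor comes from the algorithm or from the proof. For their unimodal estimator, it comes from the proof.

Section 2 discusses related work, Section 3 fixes notation and Section 4 defines the network. Section 5 analyzes a single bump of activity, Section 6 treats retrieval and Section 7 classifies stable states. Section 8 concludes. Full proofs are in the appendices.

## 2 Related work

**Expand-and-sparsify representations.** Dasgupta and Tosh (2020) proved approximation bounds for linear readouts, and Sinha and Tosh (2026) treated density and mode estimation. Both study feedforward circuits. Lemma 5.2(a) is a local form of their comparison between response regions and spherical caps.

**Mode estimation.** For twice differentiable densities in $D$ dimensions, the minimax rate is $n^{-1/(D+4)}$ (Tsybakov, 1990; Donoho and Liu, 1991). Dasgupta and Kpotufe (2014) and Arias-Castro et al. (2022) analyze nearest neighbor and histogram estimators. Mean shift follows the gradient lines of the density (Arias-Castro et al., 2016). The update of Ramsauer et al. (2021) is a form of mean shift that stores each sample as a separate vector. Our network has only pairwise weights and binary states, and its state need not encode any point.

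**Associative memory.** The learning rule and energy are those of Hopfield (1982), and our notion of stability is in the spirit of the energy barriers of Newman (1988). Löwe and Vermet (2026) give recent results for independent sparse patterns. Prototype formation has been studied for noisy copies of independent archetypes (Fontanari, 1990; Stojnic, 2026).

For continuous attractors, heterogeneity is known to pin a bump of activity (Tsodyks and Sejnowski, 1995), and the stimulus distribution is known to shape the attractors (Bernacchia, 2007). Fung et al. (2010) separate translations of a bump from its distortions perturbatively. These works anticipate our qualitative picture. To our knowledge, statistical rates, a sparsity threshold and a classification of stable states have not been proved for such a network trained on a nonparametric density.

**Winner-take-all dynamics.** Reid and Vempala (2023) prove that the $k$-winner-take-all process localizes on a geometric random graph, which is not learned from data. The continuum version of our update is a volume-preserving threshold dynamics (Ruuth and Wetton, 2003). Our spectral gap is analogous to the one used by Christ (2017). The classification uses concentration-compactness (Lions, 1984) and a rigidity theorem of Bucur and Fragalà (2023).

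## 3 Notations

Fix $d\ge3$ and put $D=d-1$. On $\mathcal S^{d-1}$, let $\rho$ be geodesic distance, $B(x,s)$ the cap of radius $s$, and $\nu$ the uniform probability measure. The sample $x_1,\dots,x_n$ is i.i.d. with a fixed density $f$ relative to $\nu$. **Unless stated otherwise, $f$ is positive and $C^2$.**

Write $g=\nabla\log f$. A *mode* is a strict local maximum of $f$. Its *basin* is the set of points carried to it by the flow $\dot x=g(x)$.

Let $m$ and $k$ depend on $n$. Define $r,\kappa,\eta,L$ by
$$\nu(B(x,r))=\frac km,\qquad \kappa=k\min\Big\{1,\frac nm\Big\},\qquad \eta=\kappa^{-1/2},\qquad L=\log\frac1r .$$
Thus $r\asymp(k/m)^{1/D}$, and a cap of radius $r$ holds about $\kappa$ neurons or samples, whichever are fewer. **Throughout, $r\to0$ and $\kappa/L\to\infty$.** Constants $C$ and $O(\cdot)$ depend only on $d$ and $f$ unless indicated. "With high probability" means with probability tending to one.

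## 4 Expand-and-sparsify associative memory

Draw $\theta_1,\dots,\theta_m$ i.i.d. from $\nu$, independently of the sample. We identify neuron $j$ with the point $\theta_j$. The code $h(x)\in\{0,1\}^m$ marks the $k$ largest values of $\langle\theta_j,x\rangle$, with ties broken by index. Let $C_j=\{x:h_j(x)=1\}$. Hebb's rule gives the weights
$$W=\frac1n\sum_{i=1}^n h(x_i)h(x_i)^\top .$$
The diagonal of $W$ consists of the firing frequencies used by Sinha and Tosh.

A *state* is a vector $z\in\{0,1\}^m$ with $k$ ones. Its normalized input and energy are
$$V_z(i)=\frac m{k^2}(Wz)_i,\qquad E(z)=\frac m{k^3}z^\top Wz .$$
The state $z_{t+1}$ marks the $k$ largest entries of $V_{z_t}$. Ties are broken in favor of active neurons, and then by index. Since $W$ is positive semidefinite,
$$E(z')-E(z)\ge\frac2k\sum_i(z'_i-z_i)V_z(i).\tag{1}$$
Hence every change of state raises $E$, and every trajectory ends at a fixed point.

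Let $d_H(z,z')=\|z-z'\|_1/(2k)$ be the fraction of active neurons exchanged.

**Definition 4.1.** A state $z$ is *$\delta$-stable* if $E(z')\le E(z)$ for every state $z'$ with $d_H(z,z')\le\delta$.

By (1), a $\delta$-stable state is a fixed point once $\delta k\ge1$.

**Definition 4.2.** A state is *$w$-round at $c$* if all neurons with $\rho(\theta_j,c)<r(1-w)$ are active and all those with $\rho(\theta_j,c)>r(1+w)$ are inactive.

## 5 Motion of a single bump

### 5.1 Local form of the weights

Define the measures
$$P=\frac1k\sum_j\delta_{\theta_j},\qquad P_z=\frac1k\sum_jz_j\delta_{\theta_j},\qquad Q=\frac m{nk}\sum_i\delta_{x_i}.$$
Let $\Delta(c)$ be the supremum of $|P(A)-\mathbb EP(A)|+|Q(A)-\mathbb EQ(A)|$ over all intersections $A$ of $B(c,10r)$ with at most $2d$ open or closed caps. Put $\xi(c)=\Delta(c)+r^2$ and $\bar\xi=\sup_c\xi(c)$.

**Lemma 5.1.** Let $f$ be any bounded density. With high probability, $\sup_c\Delta(c)\le C\eta\sqrt L$. Moreover, for each fixed $x^*$,
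$$\sup_c\frac{\Delta(c)}{\eta\sqrt{1+\rho(c,x^*)/r}}=O_P(1).$$

The *chart at $c$* is stereographic projection from $-c$, scaled so that $B(c,r)$ becomes the unit ball $\mathbb B\subset\mathbb R^D$. Euclidean balls and half-spaces in the chart are images of caps. Let $\lambda$ be Lebesgue measure normalized by $\lambda(\mathbb B)=1$. On bounded parts of the chart,
$$\rho(y,y')=r|y-y'|(1+O(r^2)),\qquad \tfrac mk\,d\nu=(1+O(r^2))\,d\lambda,$$
$$f(y)=f(c)\big(1+r\langle g(c),y\rangle+O(r^2)\big).\tag{2}$$
Let $K(y)=\lambda(\mathbb B\cap(\mathbb B+y))$. This kernel is radial and Lipschitz. It has a negative radial derivative for $0<|y|<2$ and vanishes for $|y|\ge2$.

**Lemma 5.2.** Suppose $\xi(c)$ is small enough.

(a) Let $x$ or $\theta_j$ lie in $B(c,6r)$. Then $h_j(x)=1$ if $\rho(x,\theta_j)<r(1-C\Delta(c))$, and $h_j(x)=0$ if $\rho(x,\theta_j)>r(1+C\Delta(c))$. This part needs no assumption on $f$.

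(b) In the chart at $c$, for $|\theta_j|\le2$ and every $i$,
$$\frac mkW_{ij}=f(c)K(\theta_i-\theta_j)\Big(1+r\Big\langle g(c),\frac{\theta_i+\theta_j}2\Big\rangle\Big)+O(\xi(c)).$$
Also $W_{ij}=0$ if $|\theta_i-\theta_j|\ge3$.

### 5.2 Contraction and drift

A bump moves by about $r^2$ per step, so it must keep its shape for at least $r^{-2}$ steps. The next lemma shows that errors of shape contract while the center climbs $\log f$.

**Lemma 5.3.** There are constants $T\in\mathbb N$ and $a,w_0,\delta_1>0$ with the following properties.

(a) Let $z_0$ be $w$-round at $c$, with $w,\xi(c)\le w_0$. Then the active neurons of $z_0,\dots,z_T$ lie in $B(c,2r)$, and $z_T$ is $(w/2+C\xi(c))$-round at a point
$$c'=\exp_c\Big(ar^2g(c)+O\big(r(w+\xi(c))\big)\Big).$$

(b) If $\bar\xi$ is small enough and $d_H(z_0,h(c))\le\delta_1$, then $z_1$ is $w_0$-round at $c$.

*Proof sketch.* To first order, an update acts linearly on the boundary of the bump. Fixing the number of winners removes the constant spherical harmonic. Harmonics of degree one are translations and have eigenvalue $1$, and all higher harmonics contract. The gradient of $f$ forces only degree one. ∎

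Let $\Phi(c)=E(h(c))$ be the energy of a code.

**Lemma 5.4.** Suppose $\bar\xi$ is small enough.

(a) Let $z$ be a fixed point that is $w_0$-round somewhere. Let $\xi_z$ be the supremum of $\xi$ over points within $2r$ of an active neuron. Then $z$ is $C\xi_z$-round at a point $c$ with $r|g(c)|\le C\xi_z$.

(b) If $z$ is $w$-round at $c$ and $\xi(c)\le w\le w_0$, then $|E(z)-\Phi(c)|\le Cw(w+r)$.

(c) With $K_r(x,c)=\frac mk\nu(B(x,r)\cap B(c,r))$,
$$\Phi(c)=\frac mk\int K_r(x,c)^2f(x)\,d\nu(x)+O(\Delta(c)).$$

## 6 Mode estimation

### 6.1 Retrieval at the minimax rate

In the next two theorems, $x^*$ is a mode with negative definite Hessian and $\mathcal X$ is a compact subset of its basin. A *cue from $\mathcal X$* is any state $z_0$ with $d_H(z_0,h(x))\le\delta_1$ for some $x\in\mathcal X$.

**Theorem 6.1.** Suppose $\kappa r^4\ge a_0>0$. For every $\varepsilon>0$ there is a constant $C_1$, depending on $f,\mathcal X,a_0,\varepsilon$, such that the following holds for large $n$ with probability at least $1-\varepsilon$. For every cue from $\mathcal X$ and every $t\ge C_1r^{-2}L$, all active neurons of $z_t$ lie in $B(x^*,C_1r)$.

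In particular, let $m\asymp n$ and $k\asymp n^{4/(d+3)}$. Then any neuron $\theta_j$ active in the final state satisfies
$$\|\theta_j-x^*\|=O_P\big(n^{-1/(d+3)}\big).$$

One network serves all the modes, and it is not told how many there are.

### 6.2 The sparsity threshold

**Theorem 6.2.**

(i) For every $\varepsilon>0$ there is $C_2=C_2(f,\mathcal X,\varepsilon)$ such that, if $\kappa r^2\ge C_2L$, then with high probability every cue from $\mathcal X$ ends at a state supported in $B(x^*,\varepsilon)$.

(ii) There are $a_2,C_3>0$, depending only on $d$ and $f$, such that the following holds if $\kappa r^2\le a_2L$. Fix a nonempty open set. With high probability it contains $\Omega(\sqrt{m/k})$ disjoint caps $B(c,C_3r)$ such that the whole trajectory from $h(c)$ is supported in $B(c,C_3r)$. The implied constant depends on the open set.

For $m=n$, the threshold $\kappa r^2\asymp L$ is $k\asymp n^{2/(d+1)}(\log n)^{(d-1)/(d+1)}$. This is also the sparsity that Sinha and Tosh use to estimate Lipschitz densities optimally.

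*Proof sketch of (ii).* A small artificial peak in the density of the samples, or a small dip in that of the neurons, would trap a bump. Below the threshold, such a perturbation at a random location is statistically undetectable. Traps must therefore exist without it. ∎

### 6.3 The sample maximizer

Relative to $\nu$, the estimator of Sinha and Tosh is $\hat f_n(x)=\frac1k\sum_jh_j(x)Q(C_j)$. Their unimodal estimate $\hat x$ maximizes $\hat f_n$ over the sample. The next result needs neither smoothness nor positivity.

**Theorem 6.3.** Let $f$ be a density such that, for some $x^*$ and $b_1,b_2>0$,
$$b_1\rho(x,x^*)^2\le f(x^*)-f(x)\le b_2\rho(x,x^*)^2\quad\text{for all }x.$$
If $m\asymp n$ and $k\asymp n^{4/(d+3)}$, then $\|\hat x-x^*\|=O_P(n^{-1/(d+3)})$.

## 7 Stable states

So far we have considered states reached from a cue. A Hebbian network could also have stable states of other kinds, such as mixtures of patterns or scattered sets of neurons. Our main theorem excludes them.

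**Theorem 7.1.** Let $f$ be positive and $C^2$, with all critical points nondegenerate, and suppose $\kappa r^4\to\infty$. Fix $\delta\in(0,1]$ and $\varepsilon>0$. With high probability:

(i) every $\delta$-stable state $z$ satisfies $d_H(z,h(x^*))\le\varepsilon$ for some mode $x^*$;

(ii) if $\delta\le\delta_1/2$, every mode $x^*$ has a $\delta$-stable state $z$ with $d_H(z,h(x^*))\le\varepsilon$.

The global step is the following deterministic statement.

**Lemma 7.2.** Fix $\delta>0$. Along any sequence of realizations with $\bar\xi\to0$, every sequence of $\delta$-stable states is $o(1)$-round.

*Proof sketch.* A stable state concentrates in boundedly many clusters of diameter $O(r)$. After rescaling, each cluster converges to a set with constant input on its boundary. Such a set is a union of balls that do not interact, and two balls are unstable under a transfer of neurons. This gives the lemma. Lemma 5.4 then places the remaining ball at a critical point, and shows that the energy nearby is governed by the Hessian of $f$. ∎

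## 8 Conclusions and limitations

For smooth positive densities and suitable sparsity, a Hebbian memory built on expand-and-sparsify codes stores the modes and retrieves them at the minimax rate. Sparser codes create many other fixed points, and we located this transition up to a constant factor.

The results are asymptotic in fixed dimension, and they do not cover data on lower-dimensional manifolds. Theorem 7.1 classifies states that are stable against a fixed fraction of exchanges, so more fragile fixed points may exist. Theorem 6.2(ii) produces many trapped cues, but it does not say that a typical cue is trapped. Finally, the network uses on the order of $mk$ synapses, so it saves no memory over storing the sample.

## A Proofs from Section 5

### A.1 Proof of Lemma 5.1

Let $\mathcal N$ be a maximal $r$-separated subset of the sphere. For $c\in\mathcal N$, define $\Delta^+(c)$ like $\Delta(c)$, with radius $11r$ and $2d+1$ caps. Then $\Delta\le\Delta^+(c)$ on $B(c,r)$. The sets involved form a class whose VC dimension depends only on $d$.

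Condition on the number $N$ of neurons in $B(c,11r)$, and let $t\ge1$. By the entropy bound for VC classes (Dudley, 1978) and the bounded differences inequality, all counts are within $C\sqrt{Nt}$ of their conditional means with probability at least $1-e^{-t}$. Bernstein's inequality controls $N$, whose mean is $O(k)$. The same argument applies to the samples, whose mean count is $O(nk/m)$. Therefore
$$\Pr\big(\Delta^+(c)>C\eta\sqrt t\big)\le Ce^{-t}\qquad(1\le t\le\kappa).\tag{3}$$
This uses only that neurons and samples have bounded densities.

Since $|\mathcal N|=O(r^{-D})$, the choice $t=(D+1)L$ gives the first claim. For the second, take $t=t_0+(D+1)\log(1+\rho(c,x^*)/r)$ at $c\in\mathcal N$. The failure probabilities sum to $O(e^{-t_0})$. ∎

### A.2 Proof of Lemma 5.2

(a) The code $h(x)$ marks the $k$ neurons nearest to $x$. If $x\in B(c,8r)$, the caps about $x$ of radii $r(1-C\Delta(c))$ and $r(1+C\Delta(c))$ have $P$-mass below and above $1$, respectively. This proves the claim for such $x$.

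Otherwise $\theta_j\in B(c,6r)$ and $\rho(x,\theta_j)>2r$. The open cap about $x$ with $\theta_j$ on its boundary then contains an open cap of radius $2r$ inside $B(c,10r)$. That cap has $P$-mass above $1$, so $h_j(x)=0$.

(b) We have $\frac mkW_{ij}=Q(C_i\cap C_j)$. By (a), the intersection is empty if $|\theta_i-\theta_j|\ge3$. Otherwise it lies between two lenses, the intersections of Euclidean balls of radius $1\pm C\xi(c)$ about $\theta_i$ and $\theta_j$. Apply (2), using that a lens has centroid $(\theta_i+\theta_j)/2$. ∎

### A.3 Proof of Lemma 5.3

Work in the chart at $c$, and abbreviate $g=g(c)$ and $\xi=\xi(c)$. Let $\sigma$ be surface measure on $\partial\mathbb B$ divided by the volume of $\mathbb B$, so that its total mass is $D$. For a function $u$, let $\|u\|$ be its supremum norm plus its Lipschitz constant. Define
$$U(\theta)=\int_{\mathbb B}K(\theta-y)\,d\lambda(y),\qquad F(\theta)=\int_{\mathbb B}K(\theta-y)\Big\langle g,\frac{\theta+y}2\Big\rangle d\lambda(y).$$

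The function $U$ is radial and nonincreasing. Write $U_1$ for its value on $\partial\mathbb B$. Its gradient $\nabla U(\theta)=-\int K(\theta-\omega)\,\omega\,d\sigma(\omega)$ is Lipschitz, and so is $F$. For $\omega\in\partial\mathbb B$, rotational symmetry gives
$$\nabla U(\omega)=-\gamma\omega,\qquad F(\omega)=\gamma\alpha\langle g,\omega\rangle,$$
where
$$\gamma=\int K(\omega-\omega')\langle\omega,\omega'\rangle\,d\sigma(\omega')>0,\qquad \gamma\alpha=\int_{\mathbb B}K(\omega-y)\frac{1+\langle\omega,y\rangle}2\,d\lambda(y)>0 .$$

**Step 1: a spectral gap.** Let $\mathcal Lu(\omega)=\gamma^{-1}\int K(\omega-\omega')u(\omega')\,d\sigma(\omega')$. This operator is compact and self-adjoint, and it fixes linear functions.

Write $K(\omega-\omega')=\phi(\langle\omega,\omega'\rangle)$, so that $\phi'>0$ on $(-1,1)$. Let $G_p$ be the Gegenbauer polynomial of degree $p$ for $\partial\mathbb B$, with $G_p(1)=1$. By the Funk–Hecke formula, the eigenvalue in degree $p\ge1$ is a fixed multiple of
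$$\int_{-1}^1\phi(t)G_p(t)(1-t^2)^{\frac{D-3}2}dt=\frac1{D-1}\int_{-1}^1\phi'(t)\frac{G_p'(t)}{G_p'(1)}(1-t^2)^{\frac{D-1}2}dt .$$
The equality is integration by parts, using the differential equation of $G_p$ and $G_p'(1)=p(p+D-2)/(D-1)$.

The ratio $G_p'(t)/G_p'(1)$ equals $1$ for $p=1$. For $p\ge2$ it is a normalized Gegenbauer polynomial of positive index and degree, so its absolute value is below $1$ on $(-1,1)$. By compactness, the eigenvalues in degrees $p\ge2$ are bounded in absolute value by some $q<1$.

Also, $\mathcal L$ maps $L^2$ boundedly into the Lipschitz functions. Hence, if $u$ has mean zero and linear part $\langle v,\cdot\rangle$, then
$$|v|\le C\|u\|_\infty,\qquad \|\mathcal L^tu-\langle v,\cdot\rangle\|\le Cq^t\|u\|_\infty\quad(t\ge1).\tag{4}$$

**Step 2: counting neurons in a perturbed ball.** Put
$$A(b,u)=\{b+s\omega:\ \omega\in\partial\mathbb B,\ 0\le s\le1+u(\omega)\}.$$
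A state has *shape* $(b,u,e)$ if all neurons in $A(b,u-e)$ are active and all active neurons lie in $A(b,u+e)$.

Fix a mesh $\tau\in(0,1)$. Below, $|b|,\ell,e,|s|$ and $\tau^{-D}\xi$ are assumed smaller than a constant. This will hold because $w_0$ is chosen last. Set
$$\epsilon=\tau\ell+\ell^2+\tau^{-D}\xi .$$
If $\|u\|=O(\ell)$, $s$ is a constant, and $\varphi=1$ or $\varphi=K(\theta-\cdot)$, then
$$\int_{A(b,u+s)}\varphi\,dP=\int_{b+\mathbb B}\varphi\,d\lambda+\int\varphi(b+\omega)(u(\omega)+s)\,d\sigma(\omega)+O(\epsilon+s^2).\tag{5}$$

To see this, divide $\mathbb R^D$ into $O(\tau^{-D})$ cones with apex $b$ and angular diameter at most $\tau$, by projecting a grid on the faces of a cube. Each cone is an intersection of at most $2D$ half-spaces. For the upper bound, use closed cones and replace $u$ by its maximum on each. For the lower bound, use open cones and the minimum.

The function $\varphi$ is either constant or an average of indicators of balls. So on each truncated cone we may replace $P$ by $\lambda$ at a cost of $O(\xi)$. Polar coordinates now give (5).

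**Step 3: selecting the winners.** Suppose that, for all $i$,
$$V_z(i)/f(c)=(U+G+rF)(\theta_i-b)+O(e),\qquad\|G\|=O(\ell).\tag{6}$$
Let $\bar G$ be the mean of $G$ on $\partial\mathbb B$. Put $u=(G-\bar G)/\gamma$ on $\partial\mathbb B$ and $b'=b+\alpha rg$. We claim that the next state has shape $(b',u,O(e+\epsilon))$.

For $\theta_i=b'+(1+t)\omega$ with $|t|$ below a small constant, Taylor expansion gives
$$V_z(i)/f(c)=U_1+\bar G+\gamma(u(\omega)-t)+O\big(e+\ell^2+r^2+(u(\omega)-t)^2\big).$$
Here the shift from $b$ to $b'$ has cancelled the term $rF$. For larger $|t|$, monotonicity of $U$ keeps the left side a constant distance from $U_1+\bar G$: above it for $t<0$ and below it for $t>0$.

Take $s=C'(e+\epsilon)$ with $C'$ large. The neurons with $V_z/f(c)\ge U_1+\bar G+\gamma s$ include all those in $A(b',u-\frac32s)$ and lie in $A(b',u-\frac12s)$. Since $u$ has mean zero, (5) shows that the latter set has $P$-mass below $1$. So all of these neurons win.

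Likewise, the neurons with $V_z/f(c)\ge U_1+\bar G-\gamma s$ lie in $A(b',u+\frac32s)$ and include all those in $A(b',u+\frac12s)$, which has mass above $1$. So they include every winner. This proves the claim.

**Step 4: iteration.** If $z$ has shape $(b,u,e)$ with $\|u\|=O(\ell)$, Lemma 5.2(b) gives
$$\frac{V_z(i)}{f(c)}=\int K(\theta_i-y)\,dP_z(y)+rF(\theta_i-b)+O\big(\xi+r(|b|+\ell+e)\big).\tag{7}$$
In the term carrying the factor $r$, we first replaced $P_z$ by $P|_{b+\mathbb B}$, which differs from it by $O(\ell+e+\xi)$ in total variation. We then replaced $P$ by $\lambda$. This is allowed because the integrand is a signed mixture, of bounded total weight, of indicators of a ball intersected with a half-space.

Set $\ell=w+\xi$. The state $z_0$ has shape $(0,0,O(\ell))$. Let $G=K*(P_{z_0}-P|_{\mathbb B})$. The signed measure here has total variation $O(\ell)$, so $\|G\|=O(\ell)$. Also $K*(P|_{\mathbb B})=U+O(\xi)$ and $r\ell\le\xi+\ell^2$. By (7) and Step 3, $z_1$ has shape $(\alpha rg,u_1,O(\epsilon))$, where $u_1$ has mean zero and $\|u_1\|\le C\ell$. This constant does not depend on $\tau$ or $T$.

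Suppose $z_t$ has shape $(t\alpha rg,u_t,e_t)$ with $u_t=\mathcal L^{t-1}u_1$. By (4), $\|u_t\|\le C\ell$. By (7), and (5) with $s=\pm e_t$, condition (6) holds with
$$G(\theta)=\int K(\theta-\omega)u_t(\omega)\,d\sigma(\omega),\qquad e=e_t+t\epsilon .$$
Here $\bar G=0$. So $z_{t+1}$ has shape $((t+1)\alpha rg,\mathcal Lu_t,O(e_t+t\epsilon))$. By induction, $e_t\le C_T\epsilon$ for $t\le T$.

Choose $T$, by (4), so that $\|u_T-\langle v,\cdot\rangle\|_\infty\le\ell/4$ with $|v|=O(\ell)$. The set $A(b,\langle v,\cdot\rangle)$ differs from the unit ball about $b+v$ by a layer of width $O(\ell^2)$. Hence $z_T$ is round at the chart point $T\alpha rg+v$, with width at most
$$\ell/4+C_T'(\tau\ell+\ell^2+\tau^{-D}\xi).$$
Choose $\tau$, and then $w_0$, so that this is at most $w/2+C\xi$ and all the smallness conditions hold for $t\le T$. By (2), part (a) follows with $a=T\alpha$.

For (b), the entries of $\frac mkW$ are bounded, so $V_{z_0}=V_{h(c)}+O(\delta_1)$. The code $h(c)$ is $C\xi$-round at $c$. Thus (6) holds with $b=0$, $G=0$ and $e=\delta_1+\xi$. By Step 3, $z_1$ is $O(\delta_1+\xi+r)$-round at $c$. Take $\delta_1$ small. ∎

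Suppose $\bar\xi$ is small and $z_0$ is $\omega_0$-round at $c_0$, with $\omega_0\le w_0$. Repeating part (a) shows that $z_{sT}$ is $\omega_s$-round at $c_s$, where
$$\omega_{s+1}=\omega_s/2+C\xi(c_s),\qquad c_{s+1}=\exp_{c_s}\big(ar^2g(c_s)+O(r\omega_{s+1})\big).\tag{8}$$
In particular, $\omega_s\le2^{-s}\omega_0+C\bar\xi$.

### A.4 Proof of Lemma 5.4

(a) Apply (8) to the constant trajectory at $z$. Every $c_s$ is within $2r$ of an active neuron. So for large $s$, $z$ is $C\xi_z$-round at both $c_s$ and $c_{s+1}$.

Write $\rho(c_s,c_{s+1})=rt$. By (8), $t=ar|g(c_s)|+O(\xi_z)$. The set
$$B(c_s,r(1-2C\xi_z))\setminus B(c_{s+1},r(1+2C\xi_z))$$
contains no neuron. It is an intersection of two caps, and its expected $P$-mass is at least $t/C-O(\xi_z)$. Hence $t=O(\xi_z)$.

(b) With $z'=h(c)$,
$$E(z)-E(z')=\frac1k\sum_i(z_i-z_i')\big(V_z(i)+V_{z'}(i)\big).$$
The nonzero terms come from an annulus of $P$-mass $O(w)$. On that annulus both inputs equal $f(c)U_1+O(w+r)$, by (7). The constant part cancels because $\sum_i(z_i-z_i')=0$.

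(c) By the definition of $W$,
$$\Phi(c)=\int\Big(\frac{\langle h(x),h(c)\rangle}k\Big)^2dQ(x).\tag{9}$$
By Lemma 5.2(a), the ratio equals $K_r(x,c)+O(\Delta(c))$ and vanishes outside $B(c,3r)$. The function $K_r(\cdot,c)^2$ is an average of indicators of caps. So replacing $Q$ by its mean costs $O(\Delta(c))$. ∎

## B Proofs from Section 6

### B.1 Proofs of Theorem 6.2(i) and Theorem 6.1

By Lemma 5.1, with high probability
$$\bar\xi/r\le r+C\sqrt{L/(\kappa r^2)}.\tag{10}$$
Under Theorem 6.1 the right side tends to zero. Under Theorem 6.2(i) it is as small as we wish once $C_2$ is large. By Lemma 5.3(b), after one update any cue obeys (8) with $c_0\in\mathcal X$.

Since the Hessian at $x^*$ is negative definite, there are $\rho_0,\mu>0$ such that
$$\rho\big(\exp_c(tg(c)),x^*\big)\le(1-\mu t)\,\rho(c,x^*)$$
for $c\in B(x^*,\rho_0)$ and all small $t\ge0$. By compactness, the flow of $g$ carries $\mathcal X$ into $B(x^*,\rho_0/2)$ by some time $t_1\ge1$.

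The recursion (8) is an Euler scheme for this flow, with step $ar^2$. Over $s_1=\lceil t_1/(ar^2)\rceil$ steps, its perturbations sum to $O(r+t_1\bar\xi/r)$. When (10) is small enough, Gronwall's inequality gives $c_{s_1}\in B(x^*,\rho_0)$.

For $s\ge s_1$ we have $2^{-s}\le r^2$, so $\omega_s\le C\bar\xi$. Put $y_s=\rho(c_s,x^*)/r$. While $c_s\in B(x^*,\rho_0)$,
$$y_{s+1}\le(1-\mu ar^2)y_s+C\omega_{s+1}.\tag{11}$$
Hence $c_s$ stays in this cap, and $\limsup_s\rho(c_s,x^*)\le C\bar\xi/r$. This proves Theorem 6.2(i).

Now assume $\kappa r^4\ge a_0$, so that $\eta=O(r^2)$. By Lemma 5.1, there is $\Lambda\ge1$ such that, with probability at least $1-\varepsilon/2$,
$$\xi(c)\le\Lambda r^2\sqrt{1+\rho(c,x^*)/r}\quad\text{for all }c.$$
Consecutive values of $y_s$ differ by $O(1)$. Summing the recursion for $\omega_s$ therefore gives $\omega_{s+1}\le C\Lambda r^2\sqrt{1+y_s}$ for $s\ge s_1$. By (11) and the inequality of arithmetic and geometric means,
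$$y_{s+1}\le(1-\mu ar^2/2)y_s+C\Lambda^2r^2 .$$
Since $y_{s_1}=O(1/r)$, after $O(r^{-2}L)$ further steps we have $y_s\le C\Lambda^2$ permanently. By Lemma 5.3(a), the active neurons at the intermediate times lie within $2r$ of $c_s$.

Finally, $m\asymp n$ and $k\asymp n^{4/(d+3)}$ give $r\asymp n^{-1/(d+3)}$ and $\kappa r^4\asymp1$. ∎

### B.2 Proof of Theorem 6.2(ii)

We choose a large constant $R$, then a small $a_1$, and then a small $a_2$. Put $A=a_1\eta\sqrt L$. Then $A\to0$, $\eta=o(A)$ and $r\le A\sqrt{a_2}/a_1$. Let $E_0=\int K^2d\lambda$ and $e_0=E_0\min f$. Call $c$ a *trap* if
$$\Phi(c)\ge\Phi(c')+e_0A/4\quad\text{whenever }Rr\le\rho(c,c')\le2Rr .$$

**Traps hold the bump.** With high probability, $\bar\xi=O(A/a_1)$. Start from $h(c)$, where $c$ is a trap. In (8), all widths are $O(\bar\xi)$ and all steps are $o(r)$. By Lemma 5.4(b) and monotonicity of the energy,
$$\Phi(c_s)\ge E(z_{sT})-o(A)\ge\Phi(c)-o(A).$$
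So $c_s$ never enters the annulus, and the trajectory is supported in $B(c,(R+2)r)$. Take $C_3=4R$.

**Planting a trap.** Perturb the samples if $n\le m$, and the neurons otherwise. The number of perturbed points is $N=\min\{m,n\}$, so $Nk/m=\kappa$. With $t=\rho(x,c)/(Rr)$, let
$$\psi_c(x)=(1-t)_+-\beta_c(1-|t-3|)_+ .$$
Choose $\beta_c=O(1)$ so that $\psi_c$ has mean zero under the law being perturbed. Let $\mathbb P_c$ be the model in which the sample density is $f(1+A\psi_c)$ or, in the second case, the neuron density is $1-A\psi_c$.

Take $c'\in B(c,2Rr)$ and use the chart at $c'$. On $B(c',10r)$, the means of $P$ and $Q$ under $\mathbb P_c$ are $p\lambda$ and $q\lambda$, up to relative error $O(A/R+Rr)$. In the two cases, respectively,
$$(p,q)=\big(1,\ f(c)(1+A\psi_c(c'))\big),\qquad (p,q)=\big(1-A\psi_c(c'),\ f(c)\big).$$
By (3), the fluctuations are $O_P(\eta)$ uniformly in $c'$, with tail bounds that do not depend on $c$.

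Up to these errors, the proof of Lemma 5.2(a) shows that codes are balls of radius $p^{-1/D}$, so the ratio in (9) is $K(p^{1/D}x)$. Thus $\Phi(c')$ is $E_0q/p$ up to the same errors, which gives
$$\Phi(c')=E_0f(c)\big(1+A\psi_c(c')\big)+O(A/R+Rr)+o_P(A).$$
The constant in $O(\cdot)$ does not depend on $R$. We have $\psi_c(c)=1$, and $\psi_c=0$ on the annulus. Choose $R$, and later $a_2$, so that the $O(\cdot)$ term is at most $e_0A/4$. Then $\mathbb P_c(c\text{ is a trap})\to1$ uniformly in $c$.

**Removing the perturbation.** We use the second moment method of Ingster and Suslina (2003). Any cap of radius $\sqrt r$ contains $J\asymp R^{-D}r^{-D/2}$ disjoint caps $B(c,4Rr)$. For their centers, let $Z_c$ be the likelihood ratio of $\mathbb P_c$ to the true law.

The functions $\psi_c$ have mean zero and disjoint supports, so $\mathbb EZ_cZ_{c'}=1$ for $c\ne c'$. If $a_1$ is small, then
$$\mathbb EZ_c^2\le\exp\big(CA^2R^DNk/m\big)=\exp(CR^Da_1^2L)\le r^{-D/4}.$$
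Hence the variance of $J^{-1}\sum_cZ_c$ tends to zero. The mixture $J^{-1}\sum_c\mathbb P_c$ is therefore within $o(1)$ of the true law in total variation.

Under the mixture, some center is a trap with high probability. So the same holds under the true law, uniformly in the position of the large cap. A fixed open set contains $\Omega(r^{-D/2})=\Omega(\sqrt{m/k})$ disjoint caps of radius $\sqrt r$. By Markov's inequality, with high probability at least half of them contain a trap. ∎

### B.3 Proof of Theorem 6.3

The density is bounded, so Lemmas 5.1 and 5.2(a) apply. With high probability, for every $x$ and every $j$ active at $x$, the mass $Q(C_j)$ is within $C\Delta(x)$ of the average of $f$ over $B(\theta_j,r)\subset B(x,3r)$. Hence
$$\inf_{B(x,3r)}f-C\Delta(x)\le\hat f_n(x)\le\sup_{B(x,3r)}f+C\Delta(x).$$

With high probability, some sample lies in $B(x^*,r)$. Compare $\hat x$ with that sample, and put $y=\rho(\hat x,x^*)/r$. Since $\eta\asymp r^2$, Lemma 5.1 gives
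$$b_1(y-3)_+^2\le16b_2+O_P(1)\sqrt{1+y}.$$
Thus $y=O_P(1)$, and $r\asymp n^{-1/(d+3)}$. ∎

## C Proofs from Section 7

We use the following case of a published theorem. The essential boundary $\partial^*\Omega$ is the set of points where both $\Omega$ and its complement have positive upper density.

**Theorem C.1** (Bucur and Fragalà, 2023, Theorem 1). Let $D\ge2$. Let $K$ be a continuous radial kernel on $\mathbb R^D$ that is strictly decreasing in $|y|$ on $[0,2]$ and zero beyond. Let $\Omega$ have finite positive measure. Suppose that $K*1_\Omega$ is a positive constant on $\partial^*\Omega$, and that
$$\inf_{y_1\ne y_2\in\partial^*\Omega}\ \frac1{|y_1-y_2|}\int_\Omega|K(y_1-y)-K(y_2-y)|\,dy>0.\tag{12}$$
Then, up to a null set, $\Omega$ is a finite union of balls at mutual distance at least $2$.

### C.1 Proof of Lemma 7.2

It suffices to prove the claim along a subsequence of any given subsequence, so we pass to subsequences freely. Let $z$ be $\delta$-stable, and let $v$ be the smallest input of an active neuron. Since $z$ is a fixed point, inactive neurons have input at most $v$.

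Along any sequence of charts, $P\to\lambda$ vaguely. So we may assume that $P_z\to\zeta\lambda$ vaguely, with $0\le\zeta\le1$ and $\int\zeta\,d\lambda\le1$. We may also assume that the value of $f$ at the center of the chart tends to some $f_0>0$. By Lemma 5.2(b),
$$V_z(i)-f_0(K*\zeta)(\theta_i)\to0\tag{13}$$
uniformly on bounded sets. Convolutions here are taken with respect to $\lambda$.

**Step 1: concentration.** Suppose $\sup_cP_z(B(c,3r))\to0$. Then $E(z)\to0$. But we can move $\lfloor k\min\{\delta,2^{-D-1}\}\rfloor$ active neurons into one cap of radius $r/2$, and the resulting energy is bounded away from zero. This contradicts stability. So some sequence of charts has $\zeta\ne0$.

Suppose next that $v\to0$. By (13), $\zeta=1$ almost everywhere on $\{K*\zeta>0\}$, which is the open $2$-neighborhood of the support of $\zeta$. This forces $\zeta=1$ on all of $\mathbb R^D$, which is impossible. Hence $v\to v_0>0$.

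Every active neuron therefore has $P_z(B(\theta_i,3r))\ge v_0/C$. So a maximal $7r$-separated set of active neurons has bounded size. Along a subsequence, the active neurons form $J$ clusters of diameter $O(r)$, at mutual distances much larger than $r$.

In their charts, the clusters have nonzero compactly supported limits $\zeta_1,\dots,\zeta_J$ of total mass $1$. With $f_1,\dots,f_J$ the limiting values of $f$,
$$E(z)\to\sum_lf_l\,\mathcal E(\zeta_l),\qquad \mathcal E(\zeta)=\int\zeta\,(K*\zeta)\,d\lambda=\int(1_{\mathbb B}*\zeta)^2d\lambda .$$

**Step 2: the limit is a local maximizer.** Let $0\le\zeta_l'\le1$ be compactly supported, with total mass $1$ and $\sum_l\|\zeta_l'-\zeta_l\|_{L^1(\lambda)}<2\delta$. Divide the charts into cubes whose side tends to zero slowly. In each cube, switch neurons on or off to match the integral of $\zeta'_l$. Then correct the total number with $o(k)$ further switches.

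The resulting states $z'$ converge to $(\zeta_l')$ and eventually satisfy $d_H(z,z')\le\delta$. Therefore
$$\sum_lf_l\,\mathcal E(\zeta_l')\le\sum_lf_l\,\mathcal E(\zeta_l).\tag{14}$$

**Step 3: each limit is a union of balls.** If $\zeta_l$ is not an indicator, there is a small $\psi\ne0$ of mean zero with $0\le\zeta_l\pm\psi\le1$. The Fourier transform of $1_{\mathbb B}$ is nonzero almost everywhere, so $\mathcal E(\psi)>0$. The identity
$$\mathcal E(\zeta_l+\psi)+\mathcal E(\zeta_l-\psi)=2\mathcal E(\zeta_l)+2\mathcal E(\psi)$$
then contradicts (14). So $\zeta_l=1_\Omega$ for a bounded set $\Omega$.

By (13), $\Omega$ has full measure in the open set $\{K*1_\Omega>v_0/f_l\}$ and zero measure in the open set $\{K*1_\Omega<v_0/f_l\}$. Thus $K*1_\Omega=v_0/f_l$ on $\partial^*\Omega$.

To check (12), take a minimizing sequence with $y_1\to p$ and $y_2\to p'$. Since $K*1_\Omega(p)>0$, the set $\Omega'=\{y\in\Omega:|y-p|<2\}$ has positive measure.

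- If $p\ne p'$, then $K(p-y)\ne K(p'-y)$ for all $y\in\Omega'$ off the bisecting hyperplane.
- If $p=p'$, we may assume that the direction of $y_1-y_2$ tends to a unit vector $e$. The difference quotient then tends to $|\partial_eK(p-y)|$, which is positive for almost every $y\in\Omega'$.

In both cases Fatou's lemma gives (12). So Theorem C.1 applies.

**Step 4: there is only one ball.** Balls in the limit do not interact, since they lie in different clusters or at distance at least $2$. Let $I(M)$ be the value of $\mathcal E$ on a ball of mass $M$. Then $I'(M)$ is twice the convolution of $K$ with that ball, evaluated at a boundary point.

Comparing internally tangent balls at their common boundary point shows that $I'$ is strictly increasing. So $I$ is strictly convex.

If there were two balls, we could resize them so as to transfer a small mass from one to the other. For one of the two directions of transfer, the weighted sum of their energies would strictly increase. Any new interaction terms are nonnegative. This contradicts (14).

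Hence $J=1$ and $\Omega$ is a unit ball. After recentering, (13) reads $V_z(i)=f_1U(\theta_i)+o(1)$, and $v_0=f_1U_1$. Since $U>U_1$ inside $\mathbb B$ and $U<U_1$ outside, $z$ is $o(1)$-round. ∎

### C.2 Proof of Theorem 7.1

There are finitely many critical points, and $\eta=o(r^2)$. By Lemma 5.1, there is a deterministic sequence $\epsilon_n\to0$ such that, with high probability,
$$\bar\xi\le\epsilon_nr,\qquad \Delta(c)\le\epsilon_nr^2\sqrt{1+\rho(c,x^*)/r}\tag{15}$$
for every $c$ and every critical point $x^*$. We argue along an arbitrary sequence of realizations satisfying (15), passing to subsequences as needed.

**Round fixed points.** Let $z$ be a $w_0$-round fixed point, and let $c$ be the center given by Lemma 5.4(a). Then $|g(c)|=o(1)$, so $c$ tends to a critical point $x^*$. Nondegeneracy gives $\rho(c,x^*)\le C|g(c)|$. By Lemma 5.4(a) and (15),
$$\rho(c,x^*)/r\le C+C\epsilon_n\sqrt{1+\rho(c,x^*)/r}.$$
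So the coordinate $y$ of $c$ in the chart at $x^*$ is bounded, and $z$ is $O(r^2)$-round at $c$. By Lemma 5.4(b),
$$E(z)=\Phi(y)+O(r^3).\tag{16}$$

Let $H$ be the Hessian of $f$ at $x^*$. In Lemma 5.4(c), expand $f$ to second order about the center. The kernel is rotationally symmetric, so the linear term vanishes. The quadratic term is an $O(r^2)$ multiple, independent of the center, of the Laplacian of $f$, which is continuous. Together with (15), this gives
$$\Phi(y')=\Phi(0)+\tfrac12E_0r^2H(y',y')+o(r^2)\tag{17}$$
uniformly for bounded $y'$, where $E_0=\int K^2d\lambda$.

**Part (i).** A $\delta$-stable state $z$ is a fixed point, and it is $o(1)$-round by Lemma 7.2. So the preceding discussion applies.

By roundness, $d_H(z,h(y'))\le C|y-y'|+o(1)$. Stability, (16) and (17) then give $H(y',y')\le H(y,y)+o(1)$ whenever $|y'-y|\le\delta/(2C)$.

Any limit of $y$ is therefore a local maximum of the nondegenerate quadratic form $H$. Hence $H$ is negative definite and $y\to0$. So $x^*$ is a mode and $d_H(z,h(x^*))\to0$.

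**Part (ii).** Let $x^*$ be a mode, and let $\mathcal Z$ be the set of states within distance $\delta_1$ of $h(x^*)$. Among the fixed points reached from $\mathcal Z$, choose $z$ with the largest energy. Since the energy increases along trajectories,
$$E(z)\ge\max_{\mathcal Z}E\ge E(h(x^*)).$$

By (8) and the argument of Section B.1 with $\mathcal X=\{x^*\}$, the state $z$ is $o(1)$-round at a point tending to $x^*$. So (16) and (17) apply, and they give $H(y,y)\ge-o(1)$. As $H$ is negative definite, $y\to0$ and $d_H(z,h(x^*))\to0$.

For large $n$, every state within distance $\delta_1/2$ of $z$ therefore lies in $\mathcal Z$. Hence $z$ is $\delta_1/2$-stable. ∎
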